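# A Short Proof of the Redundancy Bounds for Monotone and m-Modal Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Jafarpour, Orlitsky, and Suresh showed that the per-sample redundancy of n independent samples from a monotone or m-modal distribution over k elements vanishes when $k=\exp(o(n/\log n))$, and does not when $k=\exp(\Omega(n))$. We give a short, self-contained proof. It also improves the constants, makes the upper bounds hold for every sequence, and shows that the exact condition is $k=\exp(o(n))$.**

## I. Introduction

A code for length-$n$ sequences over $[k]=\{1,\dots,k\}$ can be identified with a distribution $Q$ over $[k]^n$, where the sequence $x_1^n$ has code length $-\log Q(x_1^n)$. Suppose the symbols are drawn independently from an unknown member $P$ of a class $\mathcal P$, and write $\mathcal P^n=\{P^n:P\in\mathcal P\}$. The cost of not knowing $P$ is the *average redundancy*

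$$\overline R(\mathcal P^n)\stackrel{\text{def}}{=}\inf_Q\sup_{P\in\mathcal P}D(P^n\|Q),$$

where $D(P^n\|Q)$ is the expectation of $\log(P^n/Q)$ under $P^n$. Replacing the expectation by a maximum gives the *worst-case redundancy*

$$\hat R(\mathcal P^n)\stackrel{\text{def}}{=}\inf_Q\sup_{P\in\mathcal P}\max_{x_1^n}\log\frac{P^n(x_1^n)}{Q(x_1^n)}\ \ge\ \overline R(\mathcal P^n).$$

For the class of all distributions over $[k]$, sublinear redundancy requires $k=o(n)$. Acharya, Jafarpour, Orlitsky, and Suresh [1] proved that a nearly exponential alphabet is possible if the distribution is monotone or has few modes, and that an exponential one is not. We reprove both statements using a change of variable, a count of types, and the inequalities of Jensen and Cauchy–Schwarz.

## II. Terminology

Logarithms are natural unless a base is shown. We assume $k\ge2$, since all redundancies are zero for $k=1$.

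The class $\mathcal M_k$ consists of the *monotone*, meaning non-increasing, distributions over $[k]$. A *mode* of $P$ is an interval on which $P$ is constant and whose two neighbors are both more likely or both less likely than its points. The class $\mathcal M_{k,m}\supseteq\mathcal M_k$ consists of the distributions over $[k]$ with at most $m$ modes, and we may assume $m\le k$. Cutting $[k]$ after the last point of each mode leaves intervals on each of which $P$ is non-increasing or non-decreasing.

A *labeling* is any function $f$ on the alphabet. The *envelope* of a nonnegative function $P$ under $f$ is

$$P_f(y)\stackrel{\text{def}}{=}\max\{P(x):f(x)=f(y)\}.$$

It satisfies $P_f\ge P$ and depends on $y$ only through its label $f(y)$.

## III. Related Work

Coding for monotone sources goes back to Elias's representations of the integers [2]. For blocks, Shamir [3] gave nearly matching bounds when $k=O(n)$, and in that range his upper bounds are smaller than those of [1] and of this paper. Recently, Hore, Wang, and Ramdas [4] proved an $O(\sqrt{n\log n})$ regret bound for monotone densities bounded away from zero and infinity, on well-separated sequences. Neither result covers the alphabets considered here.

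The closest work is [1], whose proof is the simplest earlier one we know. It averages $P$ over intervals of geometrically growing length, a device due to Birgé [5] and adapted to discrete distributions in [6]. The divergence between $P$ and its average is bounded through the $\chi^2$ distance, a variance inequality, and summation by parts over a partition with two regimes. The interval indices are then coded by appeal to the asymptotic redundancy of *i.i.d.* sources. The lower bound, which is sketched, combines the Gilbert–Varshamov bound, a decoder analyzed by Chernoff bounds, and the redundancy-capacity theorem.

We keep Birgé's geometric scale, but replace the average over each interval by the maximum, as in bracketing arguments. The resulting function dominates $P$ pointwise, so there is no divergence to estimate. Only its total mass matters, and one change of variable bounds it. The classical enumerative code [7] then replaces the *i.i.d.* asymptotics. Averaging over the possible positions of the modes is taken from [1].

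For the lower bound we use the dyadic distributions of [1], but pair the intervals to form a hypercube, in the manner of Assouad [8]. We then apply a Hellinger-affinity inequality of the kind due to Haussler and Opper [9], whose two-step proof is included. No packing, decoder, or concentration bound is needed.

## IV. Results

In Section V we bound the mass of the envelope of a monotone distribution. In Section VI we deduce Theorem 3, that for all $n$ and $k$,

$$\overline R(\mathcal M_k^n)\le\hat R(\mathcal M_k^n)\le2\sqrt{n\log k\,\log(n+1)}.$$

For $n\ge2$ the right side is at most $\sqrt{8n\log k\log n}$. This contains the main bound $\sqrt{20n\log k\log n}$ of [1, Theorem 4].

In Section VII the same argument gives Theorem 5,

$$\hat R(\mathcal M_{k,m}^n)\le\log\binom km+(m+1)\log(2n+2)+2\sqrt{(m+1)\,n\log k\,\log(n+1)}.$$

In [1], the $m$-modal case goes through a comparison with $\overline R(\mathcal M_k^n)$, which yields $\log\binom km+(m+1)\sqrt{20n\log k\log n}$ for large $n$. We bypass that comparison and obtain a smaller bound directly. Indeed, $\log(2n+2)\le\sqrt{n\log k\log n}$ once $n$ exceeds an absolute constant, and $1+\sqrt8<\sqrt{20}$.

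In Section VIII we prove Theorem 7,

$$\overline R(\mathcal M_k^n)\ge\frac1{38}\min\{n,\lfloor\log_4k\rfloor\}.$$

This is $\Omega(n)$ whenever $k=\exp(\Omega(n))$, and so contains [1, Theorem 9].

Finally, Corollary 8 closes the gap between the two ranges in [1]. For every fixed $m\ge0$,

$$\overline R(\mathcal M_{k,m}^n)=o(n)\iff k=\exp(o(n)).$$

## V. Approximating monotone distributions

For $\epsilon>0$, define the labeling

$$f(x)=\left\lfloor\frac{\log x}{\epsilon}\right\rfloor.\tag{1}$$

Symbols with the same label are within a factor $e^\epsilon$ of each other. The envelope of a monotone $P$ therefore lies under the graph of $P$ stretched horizontally by $e^\epsilon$, and stretching multiplies area by $e^\epsilon$.

**Lemma 1:** If $P:[\ell]\to[0,\infty)$ is non-increasing and $f$ is given by (1), then

$$\sum_yP_f(y)\le e^\epsilon\sum_yP(y).$$

*Proof:* Let $p(s)=P(\lceil s\rceil)$ for real $0<s\le\ell$, and $p(s)=0$ for $s>\ell$. Then $p$ is non-increasing. If $f(x)=f(y)$ then $x>e^{-\epsilon}y$, so $P(x)\le p(e^{-\epsilon}y)$. Hence

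$$\sum_yP_f(y)\le\sum_{y\ge1}p(e^{-\epsilon}y)\le\int_0^\infty p(e^{-\epsilon}s)\,ds=e^\epsilon\sum_yP(y).\qquad\blacksquare$$

## VI. Upper bound on monotone redundancy

The code first says how often each label occurs, and then says which of the sequences with those counts was observed.

**Lemma 2:** For every labeling $f$ of $[k]$ with at most $b+1$ labels, there is a distribution $Q_f$ over $[k]^n$ such that for all distributions $P$ over $[k]$ and all $x_1^n$,

$$P^n(x_1^n)\le\binom{n+b}{b}\Big(\sum_yP_f(y)\Big)^nQ_f(x_1^n).$$

*Proof:* Put two sequences of $[k]^n$ in the same class if each label occurs equally often in both. There are at most $\binom{n+b}b$ classes. Let $Q_f$ choose a class uniformly, and then a member of that class uniformly.

Let $C$ be the class of $x_1^n$. The product $\prod_iP_f(y_i)$ is the same for all $y_1^n\in C$, and at $y_1^n=x_1^n$ it is at least $P^n(x_1^n)$. Therefore

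$$|C|\,P^n(x_1^n)\le\sum_{y_1^n\in C}\prod_{i=1}^nP_f(y_i)\le\Big(\sum_yP_f(y)\Big)^n.$$

The lemma follows since $1/|C|\le\binom{n+b}bQ_f(x_1^n)$. ∎

**Theorem 3:** For all $n$ and $k$,

$$\hat R(\mathcal M_k^n)\le2\sqrt{n\log k\,\log(n+1)}.$$

*Proof:* The labels in (1) lie in $\{0,\dots,b\}$, where $b=\lfloor(\log k)/\epsilon\rfloor$. By Lemmas 1 and 2, and since $\binom{n+b}b\le(n+1)^b$,

$$\hat R(\mathcal M_k^n)\le n\epsilon+\log\binom{n+b}b\le n\epsilon+\frac{\log k\,\log(n+1)}\epsilon.\tag{2}$$

Take $\epsilon=\sqrt{\log k\,\log(n+1)/n}$. ∎

**Corollary 4:** If $\log k=o(n)$, then $\hat R(\mathcal M_k^n)=o(n)$.

*Proof:* Fix $\epsilon\in(0,\log2)$. Then $1\le b=o(n)$, so

$$\log\binom{n+b}b\le b\log\frac{e(n+b)}b=o(n).$$

The first inequality in (2) gives $\limsup\hat R(\mathcal M_k^n)/n\le\epsilon$, and $\epsilon$ can be arbitrarily small. ∎

## VII. Upper bound on m-modal distributions

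We apply the labeling (1) to each monotone piece, counting from its more likely end.

**Theorem 5:** For all $n$ and all $k\ge m$,

$$\hat R(\mathcal M_{k,m}^n)\le\log\binom km+(m+1)\log(2n+2)+2\sqrt{(m+1)\,n\log k\,\log(n+1)}.$$

*Proof:* A *layout* cuts $[k]$ after $m$ distinct points and chooses a direction on each of the $m+1$ resulting intervals, the last of which may be empty. There are $T=2^{m+1}\binom km$ layouts. Each defines a labeling $f$, in which the $i$th point of the $j$th interval, counted in the chosen direction, has label $(j,\lfloor(\log i)/\epsilon\rfloor)$. There are at most $B+1$ labels, where

$$B=m+(m+1)\lfloor(\log k)/\epsilon\rfloor.$$

Let $Q$ be the average of the $T$ distributions $Q_f$ from Lemma 2.

Given $P\in\mathcal M_{k,m}$, cut after each mode, add arbitrary cuts until there are $m$, and direct each interval so that $P$ is non-increasing along it. For this layout, Lemma 1 applied to each interval gives $\sum_yP_f(y)\le e^\epsilon$. Since $Q\ge Q_f/T$, Lemma 2 gives

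$$\hat R(\mathcal M_{k,m}^n)\le\log T+n\epsilon+\log\binom{n+B}B.\tag{3}$$

Bound the last term by $B\log(n+1)$ and take $\epsilon=\sqrt{(m+1)\log k\,\log(n+1)/n}$. ∎

**Corollary 6:** If $(m+1)\log k=o(n)$, then $\hat R(\mathcal M_{k,m}^n)=o(n)$.

*Proof:* For fixed $\epsilon$, both $B$ and $\log T\le(m+1)\log(2k)$ are $o(n)$. Apply the proof of Corollary 4 to (3). ∎

## VIII. Lower bound

**Theorem 7:** For all $n$ and $k$,

$$\overline R(\mathcal M_k^n)\ge\frac1{38}\min\{n,\lfloor\log_4k\rfloor\}.$$

*Proof:* Let $t=\min\{n,\lfloor\log_4k\rfloor\}$, and assume $t\ge1$, as otherwise there is nothing to prove. The intervals $I_j=\{2^{j-1},\dots,2^j-1\}$, for $1\le j\le2t$, lie in $[k]$. For $u\in\{1,2\}^t$, let $P_u$ be the distribution that is constant on each interval and has

$$P_u(I_{2j-1})=\frac{u_j}{3t},\qquad P_u(I_{2j})=\frac{3-u_j}{3t},\qquad1\le j\le t.$$

From one interval to the next, the length doubles and the mass at most doubles, so $P_u\in\mathcal M_k$. If $u$ and $v$ differ in $d$ coordinates, then since $2\sqrt2/3\le17/18$ and $t\le n$,

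$$\sum_{y\in[k]}\sqrt{P_u(y)P_v(y)}=1-\frac dt\Big(1-\frac{2\sqrt2}3\Big)\le e^{-d/(18n)}.\tag{4}$$

Now let $Q$ be any distribution over $[k]^n$ for which $R=\max_uD(P_u^n\|Q)$ is finite. Write $\mathbf x$ for $x_1^n$. By Jensen's inequality, for every $u$,

$$e^{-R/2}\le\mathbb E_{P_u^n}\exp\Big(-\frac12\log\frac{P_u^n}Q\Big)=\sum_{\mathbf x}\sqrt{Q(\mathbf x)P_u^n(\mathbf x)}.$$

Take $u$ and $v$ independent and uniform in $\{1,2\}^t$. Average the last inequality over $u$, square it, and apply Cauchy–Schwarz with $\sum_{\mathbf x}Q(\mathbf x)=1$ to get

$$e^{-R}\le\sum_{\mathbf x}\Big(\mathbb E_u\sqrt{P_u^n(\mathbf x)}\Big)^2=\mathbb E_{u,v}\Big(\sum_{y\in[k]}\sqrt{P_u(y)P_v(y)}\Big)^n.$$

Here $d$ is a sum of $t$ independent fair bits. By (4) and $e^{-1/18}\le18/19$,

$$e^{-R}\le\mathbb E\,e^{-d/18}=\Big(\frac{1+e^{-1/18}}2\Big)^t\le\Big(\frac{37}{38}\Big)^t\le e^{-t/38}.\qquad\blacksquare$$

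**Corollary 8:** Fix $m\ge0$. The average and worst-case redundancies of $\mathcal M_k^n$ and of $\mathcal M_{k,m}^n$ are each $o(n)$ if and only if $k=\exp(o(n))$, and each $\Omega(n)$ if $k=\exp(\Omega(n))$.

*Proof:* All four quantities lie between $\overline R(\mathcal M_k^n)$ and $\hat R(\mathcal M_{k,m}^n)$. If $\log k=o(n)$, the latter is $o(n)$ by Corollary 6. Along any sequence of $n$ on which $\log k\ge\delta n$ for a fixed $\delta>0$, the former is $\Omega(n)$ by Theorem 7. ∎
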